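\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{A short proof of the coherence bound\\ for private power iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hardt and Roth introduced a differentially private form of power iteration whose
error is governed by the coherence of the input matrix rather than by its
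dimension. We give a short proof of their error bound, for the same algorithm and
for its last iterate. Convergence comes from two observations. A second moment
computation shows that some iterate is accurate. The iteration is a reversible
Markov chain, and this shows that accuracy is not lost afterwards. Neither step
uses the decay of the singular values, so that hypothesis can be dropped, along
with the factors it contributes to the error. We use more rounds than the
original statement prescribes, and we show by an example that this correction is
necessary.
\end{abstract}

\section{Introduction}

The top singular vector is a basic summary of a data matrix, and the entries of
the matrix are often private. Under differential privacy, approximating this
vector for an $n\times n$ matrix incurs a worst-case error of order $\sqrt n$.
Hardt and Roth~\cite{HR13} found that, up to logarithmic factors, $n$ can be
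replaced by the \emph{coherence} $\mu$, which is small when no singular vector has
a large coordinate. Their algorithm, Private Power Iteration (PPI), repeatedly
multiplies by the matrix, adds Gaussian noise and normalizes.

Most of their proof is spent on convergence. It locates a gap in the spectrum,
splits each iterate and each noise vector along that gap, and maintains conditions
under which a potential decreases in every round. Yet the conclusion, that
$\|Ax\|$ is close to $\|A\|$, mentions no gap and no subspace. Can it be proved
without them? We show that it can, and that the proof becomes much shorter.

\subsection{Our Results}

Let $A$ be symmetric with singular values $\sigma_1\ge\dots\ge\sigma_n$, and put
$T_0=4\log\sigma_1$. The main theorem of~\cite{HR13} (Theorem~1.1, stated formally
as Theorem~4.4) assumes that $\sigma_k\le(1-\gamma/2)\sigma_1$ for some $k$ and
some $\gamma>0$, and that
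\begin{equation}\label{eq:HR}
\sigma_1=\frac k\gamma\cdot
\frac{\Theta\,T_0\sqrt{\mu\log(1/\delta)}\,\log n}{\epsilon\beta}
\end{equation}
for a large constant $\Theta$. It concludes that, with probability $8/10$, PPI
outputs a unit vector $x$ with $\|Ax\|\ge\sigma_1-\beta\sigma_1$. There $T_0$ is the
number of rounds, so we assume $T_0\ge1$. Note also that $k/\gamma\ge1/2$. We prove
this error bound without the assumption on $\sigma_k$ and without the factor
$k/\gamma$.

\begin{theorem}[See Theorem~\ref{thm:main} for the parameters]\label{thm:intro}
PPI is $(\epsilon,\delta)$-differentially private. For every symmetric $A$, and with
suitable input parameters, it outputs with probability $19/20$ a unit vector $x$ such
that
\[
\|Ax\|\ge\sigma_1-O\Bigl(\epsilon^{-1}T_0\sqrt{\mu\log(1/\delta)}\,\log n\Bigr).
\]
\end{theorem}

\subsection{The number of rounds}

PPI takes as inputs a number of rounds $T$ and a coherence threshold $C$. The
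statement in~\cite{HR13} sets $T=T_0$, and with that setting it is false:
Section~\ref{sec:lower} gives matrices that satisfy its hypotheses and need
$\Omega(1/\beta)$ rounds. We take $T=O(\beta^{-1}\log n)$. If there is a gap directly
below $\sigma_1$, that is, if $k=2$, then $O(\gamma^{-1}\log(n/\beta))$ rounds suffice
(Remark~\ref{rem:gap}).

To allow for long runs we require $C\ge4\mu\log(nT)$. The original choice
$C=16\mu\log n$ meets this requirement whenever $T\le n^3$; the corresponding lemma
of~\cite{HR13} assumes $T\le n$. The cost of a larger $C$ is already included in
Theorem~\ref{thm:intro}. The algorithm itself is unchanged.

\subsection{Our Techniques}

Scale $A$ to have norm $1$, and undo the normalization of the iterates. As long as
the iterates are inaccurate, the unnormalized vector shrinks geometrically in mean
square. Its component along the top eigenvector can be removed only by the noise.
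But the noise shrinks with the vector, and its total effect is too small. Hence
some iterate is accurate.

To pass to the last iterate, we write down the transition density of one round.
Because $\ip{z,Ax}=\ip{x,Az}$, the chain is reversible with respect to a weight that
grows exponentially with $\|Ax\|^2$. Moving from an accurate vector to a much less
accurate one is therefore unlikely, however many rounds are allowed.

The convergence proof thus needs no splitting of the spectrum, no invariant to keep
the iterate correlated with the top eigenvector, and no tail bound on the noise.
What remains is to show that the iterates have small coordinates. Here we use the
sign symmetry discovered by Hardt and Roth. Following Hardt and Price~\cite{HP14},
we derive it from a symmetry of the whole algorithm.

\subsection{Related Work}

Hardt and Price~\cite{HP14} streamlined the argument of~\cite{HR13} and extended it
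to subspaces by tracking the tangent of a principal angle; see also Balcan et
al.~\cite{BDWY16}. For a single vector these analyses require a gap between
$\sigma_1$ and $\sigma_2$, which the theorem above does not assume. D'Orsi and
Novikov~\cite{DN26} obtain gap-dependent subspace bounds under a weaker notion of
coherence, using a different algorithm. Coherence bounds for privacy of whole rows
appear in~\cite{NEN26,LNEN26}.

Closest to our convergence proof is the gap-free analysis of Ene and
Nguyen~\cite[Theorem~8]{EN26}. It expands a logarithmic potential to second order
and controls the error terms by a stopping time and Doob's inequality. It treats a
random iterate for a positive semidefinite matrix, and succeeds with probability
$1/32$. For constant $\beta$ it also needs a noise variance smaller than ours by a
factor of order $\log n$, so it does not yield~\eqref{eq:HR}. Gu et
al.~\cite{GKTY26} give gap-free results for streaming and private PCA.

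Taking moments of the unnormalized iterate is an idea we borrow from analyses of
Oja's algorithm~\cite{Sha16,JJKNS16}. Bounding unfavorable moves by detailed balance
is a standard device for reversible chains. The stationary law of our chain is a
Bingham distribution, the family that arises from the exponential mechanism for
PCA~\cite{CSS12,KT13}. We are not aware of an earlier use of reversibility in the
analysis of noisy power iteration.

\section{Preliminaries}

Throughout, $n\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. Logarithms are natural,
and $\|\cdot\|$ is the Euclidean or spectral norm. As in~\cite{HR13}, the analysis
is carried out for real symmetric matrices; see Remark~\ref{rem:square} for the
reduction.

\begin{definition}
Two symmetric matrices are \emph{neighbors} if they agree outside one pair of
positions $(i,j),(j,i)$, where they differ by at most $1$. An algorithm $M$ is
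\emph{$(\epsilon,\delta)$-differentially private} if
$\Pr\{M(A)\in S\}\le e^\epsilon\,\Pr\{M(A')\in S\}+\delta$ for all neighbors $A,A'$
and all events $S$.
\end{definition}

\begin{definition}
The \emph{coherence} of $A$, with respect to an orthonormal eigenbasis
$u_1,\dots,u_n$, is $\mu=n\max_i\|u_i\|_\infty^2$. It lies in $[1,n]$.
\end{definition}

We quote two standard facts.

\begin{fact}[Composition of Gaussian mechanisms~\cite{BS16}]\label{fact:gauss}
Suppose $T$ adaptively chosen vector-valued queries, each changing by at most
$\Delta$ in Euclidean norm between neighbors, are answered with independent
$N(0,s^2I)$ noise. Put $\rho=T\Delta^2/(2s^2)$. Then any function of the answers is
$(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private.
\end{fact}

\begin{fact}[Hoeffding's inequality]\label{fact:hoeffding}
If $s_1,\dots,s_n$ are independent uniform signs and $\sum_ia_i^2\le v$, then
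$\Pr\{|\sum_is_ia_i|>\lambda\}\le2e^{-\lambda^2/(2v)}$ for all $\lambda>0$. A
variable with law $N(0,v)$ obeys the same tail bound.
\end{fact}

\section{Convergence of noisy power iteration}\label{sec:conv}

Let $A$ be symmetric with $\|A\|=1$, and let $\eta>0$. Draw $x_0\sim N(0,I/n)$ and
$g_1,\dots,g_T\sim N(0,\eta I/n)$ independently, and set
\begin{equation}\label{eq:iter}
r_t=\|Ax_{t-1}+g_t\|,\qquad x_t=\frac{Ax_{t-1}+g_t}{r_t}.
\end{equation}
Fix $0<\alpha\le1/4$. Call a unit vector $x$ \emph{good} if $\|Ax\|^2\ge1-2\alpha$,
and \emph{bad} otherwise.

\begin{lemma}[Some iterate is good]\label{lem:hit}
The probability that $x_1,\dots,x_T$ are all bad is at most $3\theta^{1/3}$, where
$\theta=ne^{-\alpha T}+\eta/\alpha$.
\end{lemma}

\begin{proof}
Assume $\eta\le\alpha$, since otherwise $\theta>1$. Negating $A$ changes the iterates,
in law, only by signs, so we may also assume that $Au=u$ for a unit vector $u$.

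Let $w_t=r_1\cdots r_t$ if $x_1,\dots,x_t$ are all bad, and $w_t=0$ otherwise; thus
$w_0=1$. Given the past, $r_t^2$ has mean $\|Ax_{t-1}\|^2+\eta$. This is at most
$1-\alpha$ when $t\ge2$ and $w_{t-1}\ne0$. Since also
$\E w_1^2\le1+\eta\le2(1-\alpha)$, we get
\[
\E w_t^2\le2(1-\alpha)^t\qquad(0\le t\le T).
\]
By~\eqref{eq:iter}, $r_t\ip{u,x_t}=\ip{u,x_{t-1}}+\ip{u,g_t}$. Multiply by $w_{t-1}$
and sum over $t$. If all iterates are bad, the sum telescopes and shows that
$\ip{u,x_0}$ equals
\[
R=w_T\ip{u,x_T}-\sum_{t=1}^Tw_{t-1}\ip{u,g_t}.
\]
The terms of the last sum are martingale differences, so
\[
n\,\E R^2\le2n\,\E w_T^2+2\eta\sum_{t=0}^{T-1}\E w_t^2\le4\theta.
\]
On the other hand, $\sqrt n\ip{u,x_0}$ is standard normal. Hence, for every $a>0$,
\[
\Pr\{\ip{u,x_0}=R\}\le\Pr\{\sqrt n\,|\ip{u,x_0}|\le a\}+\Pr\{\sqrt n\,|R|>a\}
\le a+4\theta/a^2.
\]
Take $a=2\theta^{1/3}$.
\end{proof}

\begin{lemma}[Accuracy persists]\label{lem:stay}
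Let $1\le t<T$. Given $x_0,\dots,x_t$, the probability that
$\|Ax_T\|^2\le\|Ax_t\|^2-2\alpha$ is at most
$\bigl((1+1/\alpha)\,e^{-\alpha/\eta}\bigr)^{n/2}$.
\end{lemma}

\begin{proof}
Put $b=n/(2\eta)$. The iterates $x_1,x_2,\dots$ form a Markov chain on the unit
sphere. By polar coordinates, its transition density with respect to the uniform
probability measure is
\[
p(x,z)=\frac{\int_0^\infty r^{n-1}e^{-b\|rz-Ax\|^2}\,dr}
{\int_0^\infty r^{n-1}e^{-br^2}\,dr}.
\]
The quantity $\|rz-Ax\|^2-\|Ax\|^2=r^2-2r\ip{z,Ax}$ is symmetric in $x$ and $z$, and
hence so is $e^{b\|Ax\|^2}p(x,z)$. Applying this to each step of a path, we find that
the $j$-step density satisfies
\begin{equation}\label{eq:reverse}
p_j(x,z)=e^{b(\|Az\|^2-\|Ax\|^2)}\,p_j(z,x).
\end{equation}
Next, the triangle inequality and Cauchy--Schwarz give
\[
r^2\le(\|rz-Ax\|+1)^2\le(1+1/\alpha)\bigl(\|rz-Ax\|^2+\alpha\bigr).
\]
Substituting this in the numerator of $p$ and rescaling $r$ shows that
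$p\le(1+1/\alpha)^{n/2}e^{b\alpha}$ everywhere. The same bound holds for $p_j$, which
is an average of values of $p$. So if $\|Az\|^2\le\|Ax\|^2-2\alpha$, then
\eqref{eq:reverse} gives $p_j(x,z)\le(1+1/\alpha)^{n/2}e^{-b\alpha}$. Integrate over
these $z$, with $x=x_t$ and $j=T-t$.
\end{proof}

\begin{corollary}\label{cor:conv}
Let $0<\beta<1$. If $T\ge100\beta^{-1}\log n$ and $\eta\le2^{-27}\beta/\log(2/\beta)$,
then $\|Ax_T\|^2\ge1-\beta$ with probability at least $29/30$.
\end{corollary}

\begin{proof}
Take $\alpha=\beta/4$, so that $\alpha/\eta\ge2^{25}\log(2/\beta)$ and
$\theta\le2^{-23}$. The bounds in both lemmas are then below $1/60$. Apply
Lemma~\ref{lem:hit}, and then Lemma~\ref{lem:stay} at the first good iterate (unless
that is $x_T$ itself).
\end{proof}

\subsection{Private Power Iteration}

Figure~\ref{fig:ppi} shows the algorithm of~\cite{HR13}, with its original noise
level.

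\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Input:} Symmetric $A\in\R^{n\times n}$, number of rounds $T$, threshold $C$,
and $\epsilon,\delta$.
\begin{enumerate}
\item Put $s^2=16\,CT\log(1/\delta)/(\epsilon^2n)$ and draw $x_0\sim N(0,I/n)$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Abort if $\|x_{t-1}\|_\infty^2>C/n$.
\item Draw $g_t\sim N(0,s^2I)$ and set $x_t=(Ax_{t-1}+g_t)/\|Ax_{t-1}+g_t\|$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} $x_T$.
\end{minipage}}
\caption{Private Power Iteration (PPI).}\label{fig:ppi}
\end{figure}

\begin{lemma}\label{lem:privacy}
For any fixed $T$ and $C$, PPI is $(\epsilon,\delta)$-differentially private.
\end{lemma}

\begin{proof}
A query $Ax_{t-1}$ is made only if $\|x_{t-1}\|_\infty^2\le C/n$. It then changes by
at most $\Delta=\sqrt{2C/n}$ between neighbors. So Fact~\ref{fact:gauss} applies with
$\rho=\epsilon^2/(16\log(1/\delta))$, and
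$\rho+2\sqrt{\rho\log(1/\delta)}=\rho+\epsilon/2\le\epsilon$.
\end{proof}

\section{Incoherence of the Iterates}

From now on $x_0,\dots,x_T$ denote the iterates of PPI with the abort test removed.
PPI outputs $x_T$ unless one of $x_0,\dots,x_{T-1}$ fails the test.

\begin{lemma}\label{lem:abort}
PPI aborts with probability at most $2nTe^{-C/(2\mu)}$.
\end{lemma}

\begin{proof}
Let $D$ be an orthogonal matrix that commutes with $A$. Multiplying
$x_0,g_1,\dots,g_T$ by $D$ preserves their joint law and multiplies every iterate by
$D$. So $Dx_t$ has the same law as $x_t$. Take $D=\sum_is_iu_iu_i^\top$ with fresh
uniform signs $s_i$. The $j$th coordinate of $Dx_t$ is
$\sum_is_i\ip{u_i,x_t}u_i(j)$, and for $t\ge1$ the squares of these coefficients sum
to at most $\mu/n$. By Fact~\ref{fact:hoeffding},
\[
\Pr\{x_t(j)^2>C/n\}\le2e^{-C/(2\mu)}.
\]
This also holds for $t=0$, since $x_0(j)\sim N(0,1/n)$ and $\mu\ge1$. Sum over $j$
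and $t<T$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. Let $A$ be symmetric
with coherence $\mu$, let $0<\beta<1$, and let $T=\lceil100\beta^{-1}\log n\rceil$
and $C\ge4\mu\log(nT)$. If
\begin{equation}\label{eq:main}
\sigma_1\ge\frac{K\sqrt{C\log n\,\log(1/\delta)\log(2/\beta)}}{\epsilon\beta},
\end{equation}
then with probability at least $19/20$ PPI outputs a unit vector $x$ with
$\|Ax\|^2\ge(1-\beta)\sigma_1^2$. In particular, $\|Ax\|\ge(1-\beta)\sigma_1$.
\end{theorem}

\begin{proof}
Dividing $A$ and the $g_t$ by $\sigma_1$ leaves the iterates unchanged. It gives the
process~\eqref{eq:iter} with
\[
\eta=\frac{16\,CT\log(1/\delta)}{\epsilon^2\sigma_1^2}
\le\frac{16\cdot102}{K^2}\cdot\frac{\beta}{\log(2/\beta)}.
\]
For large $K$, Corollary~\ref{cor:conv} bounds the probability of an inaccurate $x_T$
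by $1/30$. Lemma~\ref{lem:abort} bounds the probability of an abort by
$2/(nT)\le1/60$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Privacy is Lemma~\ref{lem:privacy}. Let $\beta$ satisfy
\begin{equation}\label{eq:weak}
\beta\sigma_1\ge\tfrac12\Theta\,\epsilon^{-1}T_0\sqrt{\mu\log(1/\delta)}\,\log n,
\end{equation}
as it does under~\eqref{eq:HR}. We may assume $\beta<1$, since otherwise every unit
vector has error at most $\beta\sigma_1$. For large $\Theta$, \eqref{eq:weak} gives
$1/\beta\le\sigma_1$, so $\log(2/\beta)\le\log2+T_0/4\le T_0$. Take $T$ as in
Theorem~\ref{thm:main} and $C=\max\{16\mu\log n,\,4\mu\log(nT)\}$. Then
$C=O(\mu T_0\log n)$, so
\[
\sqrt{C\log n\,\log(2/\beta)}=O(T_0\sqrt\mu\,\log n),
\]
and \eqref{eq:weak} implies~\eqref{eq:main}. The error is therefore at most
$\beta\sigma_1$. Equality in~\eqref{eq:weak} gives the stated bound.
\end{proof}

The following remarks are not needed for the proof above.

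\begin{remark}[On choosing $T$ and $C$]
As in~\cite{HR13}, these are inputs, and privacy holds for every fixed choice. Given
an upper bound on $\mu$, tuning $\beta$ requires $\sigma_1$ only up to a constant
factor. Since $\sigma_1$ changes by at most $1$ between neighbors, the Laplace
mechanism estimates it to within $O(1/\epsilon)$ with probability $99/100$. This is
accurate enough whenever Theorem~\ref{thm:intro} is nontrivial.
\end{remark}

\begin{remark}[Fewer rounds when $k=2$]\label{rem:gap}
Suppose $\sigma_2\le(1-\gamma/2)\sigma_1$. In the proof of Lemma~\ref{lem:hit}, let
$Q$ be the projection onto $u^\perp$ and put $v_t=w_t\|Qx_t\|$. A bad $x$ has
$\|Qx\|^2\ge1-\|Ax\|^2>2\alpha$, so $w_t^2\le v_t^2/(2\alpha)$ for $t\ge1$. If
$\eta\le\alpha\gamma/2$, it follows that
\[
\E v_{t+1}^2\le(1-\gamma/2)\,\E v_t^2+\eta\,\E w_t^2\le(1-\gamma/4)\,\E v_t^2.
\]
As $\E v_1^2\le2$, we get $\E w_T^2\le2e^{-\gamma T/4}/\alpha$. So the lemma also
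holds with $\theta=(ne^{-\gamma T/4}+\eta)/\alpha$.

Now assume~\eqref{eq:HR} with $\beta<1$, and take
$T=\lceil200\gamma^{-1}\log(n/\beta)\rceil$ and $C=4\mu\log(nT)$. Since
$1/(\beta\gamma)\le\sigma_1$, we have $CT=O(\gamma^{-1}\mu T_0^2\log^2n)$, and so
$\eta=O(\gamma\beta^2/\Theta^2)$. For large $\Theta$ this meets both
$\eta\le\alpha\gamma/2$ and the condition on $\eta$ in Corollary~\ref{cor:conv}. The
conclusion of Theorem~\ref{thm:main} follows as before.
\end{remark}

\begin{remark}[Reduction to symmetric matrices]\label{rem:square}
Let $A=\sum_i\sigma_iu_iv_i^\top$ be any $n\times n$ matrix, with all
$\|u_i\|_\infty^2$ and $\|v_i\|_\infty^2$ at most $\mu/n$. Following~\cite{HR13}, run
PPI on $B=\bigl(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\bigr)$. Changing one
entry of $A$ by at most $1$ turns $B$ into a neighbor. The eigenvectors of $B$ are
$(u_i,\pm v_i)/\sqrt2$, so its coherence is at most $\mu$.

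A successful output $(y,z)$ has $\|Az\|^2\ge(\|z\|^2-\beta)\sigma_1^2$. If
$\|z\|^2\ge1/2$, this gives $\|Az\|^2/\|z\|^2\ge(1-2\beta)\sigma_1^2$. The orthogonal
map exchanging each $(u_i,0)$ with $(0,v_i)$ commutes with $B$, so the last iterate
has $\|z\|^2\ge1/2$ with probability at least $1/2$. Make up to four runs with
parameters $(\epsilon/4,\delta/4)$ and keep the first such $z$. This fails with
probability at most $(1+\frac12+\frac14+\frac18)\frac1{20}+\frac1{16}<\frac15$.
\end{remark}

\section{Lower Bound on the Number of Rounds}\label{sec:lower}

We finish by showing that the choice $T=T_0$ cannot be kept.

\begin{proposition}
Fix $n\ge3$, $\epsilon$, $\delta$, $\Theta$ and $C$. Let $\sigma_1\to\infty$, and
define $\beta$ by~\eqref{eq:HR} with $k=3$, $\gamma=1$ and $\mu=n$. The matrix
$A=\sigma_1\operatorname{diag}(1,1-2\beta,0,\dots,0)$ satisfies the hypotheses
of~\cite[Theorem~4.4]{HR13}. If $1\le T=o(1/\beta)$, and in particular if
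$T=\lceil T_0\rceil$, then PPI achieves $\|Ax\|\ge(1-\beta)\sigma_1$ with probability
at most $1/2+o(1)$.
\end{proposition}

\begin{proof}
The matrix has $\sigma_3=0$ and coherence $n$, and $\beta$ is a constant multiple of
$(\log\sigma_1)/\sigma_1$. Rescale so that $\|A\|=1$, as in the proof of
Theorem~\ref{thm:main}. Then $\eta T=O(T^2\beta^2)\to0$. The vectors
$y_t=r_1\cdots r_t\,x_t$ satisfy $y_t=Ay_{t-1}+r_1\cdots r_{t-1}\,g_t$, and
$\E(r_1\cdots r_t)^2\le(1+\eta)^t$. Hence
\[
\E\|y_T-A^Tx_0\|^2\le\eta T(1+\eta)^T\to0.
\]
Since $\beta T\to0$, the power $A^T$ tends to $\operatorname{diag}(1,1,0,\dots,0)$.
So $x_T$ converges in law to a uniform point of the unit circle in the first two
coordinates. Every unit vector has $\|Ax\|^2\le1-4\beta(1-\beta)\,x(2)^2$. Success
therefore requires $x_T(2)^2\le1/(2-2\beta)$, and the probability of this tends
to $1/2$.
\end{proof}

\section{Conclusions and Open Problems}

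The coherence bound for private power iteration follows from a second moment
estimate and two symmetries of the iteration, time reversal and sign changes. Two
questions remain.
\begin{enumerate}
\item The factor $\log(2/\beta)$ in~\eqref{eq:main} comes only from the uniform
density bound in Lemma~\ref{lem:stay}. Can it be removed?
\item Is there an equally short gap-free argument for the last iterate of the block
method of~\cite{HP14}?
\end{enumerate}

\end{document}
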